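\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\indic}{\boldsymbol{1}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\tw}{\tilde w}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vc}{vc}

\title{Constant-Factor Approximation and Hardness for\\ Uniform Data Validation on Total Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Data Validation Problem (DVP), a policy spends a budget on probing the edges of a precedence graph and is rewarded for those that turn out to be redundant. Only edges of the current transitive reduction can be probed. If a single feasible sequence is all that is known about a set of tasks, the precedence graph is a total order.

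Tinguely and van der Heijden recently gave an FPT algorithm for total orders when every probe succeeds. We ask how well a total order can be validated in polynomial time when probes can fail. We consider unit costs, arbitrary rewards and a fixed success probability $p$ common to all edges. All previous approximation ratios for this case grow at least linearly with the number of edges or with the budget.

We prove that the problem is APX-hard for every fixed $p\in(0,1]$. Our main result is a $62$-approximation algorithm for every such $p$. It respects the budget exactly, competes with the optimal adaptive policy, and only its running time depends on $p$. The guarantee does not extend to two known sequences. On intersections of two total orders, for every fixed $p\in(0,1]$ and $\delta>0$, the optimum cannot be approximated within $2^{(\log n)^{1-\delta}}$ in polynomial time, assuming the Almost-Exponential Time Hypothesis.
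\end{abstract}

\section{Introduction}

The precedence constraints of a production process are often undocumented. What is usually available is a record of task sequences that have worked. Keeping every precedence on which these sequences agree gives a safe precedence graph, and an expert can then be asked which of its edges are needed \cite{KOS}. Finnah, G\"onsch and Otto \cite{FGO} formalized the choice of these questions as the \emph{Data Validation Problem (DVP)}, and Tinguely and van der Heijden \cite{TH} began the study of its approximability. The most basic situation is a process that has only ever been run in one order. In this paper, we ask how well a single sequence can be validated when the answers are uncertain, and whether a second sequence changes the picture.

An instance of DVP consists of a transitive directed acyclic graph $G=(V,E)$ with $n$ vertices and $m$ edges, weights $w_e\in\mathbb{N}_0$ and a budget $T$. We consider \emph{$p$-uniform} instances, in which every probe costs $1$ and the edges carry independent hidden variables $\Omega_e\sim\text{Bernoulli}(p)$. An edge is \emph{redundant} if $\Omega_e=1$ and \emph{genuine} otherwise. It is \emph{available} if it lies in the transitive reduction of the current graph. A policy adaptively makes at most $T$ probes, each on an available edge that has not been probed before. Probing a redundant edge $e$ removes it and earns $w_e$. A probe of a genuine edge \emph{fails}, and the edge stays.

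We write $\opt$ for the maximum expected reward. It is attained by a deterministic policy, given by the Bellman recursion over the sets of removed and failed edges \cite[Lemma~11]{TH}. An \emph{$\alpha$-approximation algorithm} is a possibly randomized policy that runs in polynomial time and earns at least $\opt/\alpha$ in expectation. We assume $T\le m$. Throughout, $p\in(0,1]$ is a fixed rational number, $q\coloneqq1-p$, and constants in asymptotic notation may depend on $p$.

\subsection{Our results}

The hardness results in \cite{TH} use $p=1$ and precedence graphs of large width. We show that total orders are already hard, whatever the value of $p$. To our knowledge, even NP-hardness was not known for them.

\begin{theorem}\label{thm:apx}
For every fixed $p\in(0,1]$ there is $\eta>0$ such that, on $p$-uniform total orders, it is NP-hard to approximate $\opt$ within $1+\eta$, and there is no $(1+\eta)$-approximation algorithm unless $\mathrm{NP}=\mathrm{RP}$. For $p=1$, this holds with weights in $\{0,1,2,3\}$. For $p<1$, the weights are encoded in binary.
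\end{theorem}

With two sequences, the problem is much harder. The next theorem extends the bound of \cite[Theorem~2(1)]{TH} to these orders and to every fixed $p$. The Almost-Exponential Time Hypothesis (Almost-ETH) states that 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\gamma}})$ for any $\gamma>0$ \cite{Man}.

\begin{theorem}\label{thm:two}
Fix $p\in(0,1]$ and $\delta>0$, and consider $p$-uniform instances with weights in $\{0,1\}$ in which $G$ is the intersection of two total orders. Assuming the Almost-ETH, $\opt$ cannot be approximated within $2^{(\log n)^{1-\delta}}$ in polynomial time. If the Almost-ETH holds for randomized algorithms, there is also no approximation algorithm with this ratio.
\end{theorem}

For $p$-uniform instances, Theorems~3 and~4 of \cite{TH} state the ratios $m$ and $2T/p^T$. We know of no better polynomial-time guarantee for total orders. Our main result replaces these ratios by a constant that is the same for all $p$.

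\begin{theorem}\label{thm:main}
For every fixed $p\in(0,1)$, there is a $62$-approximation algorithm for DVP on $p$-uniform total orders.
\end{theorem}

The exponent of the running time depends on $p$, and we leave open the case where $p$ is part of the input. For $p=1$, where \cite[Theorem~5]{TH} gives an exact algorithm with running time $2^{O(T\log T)}n^{O(1)}$, a short separate argument gives a better constant.

\begin{theorem}\label{thm:det}
There is a deterministic $6$-approximation algorithm for DVP on $1$-uniform total orders.
\end{theorem}

We outline the proof of Theorem~\ref{thm:main}. Probing from one endpoint only removes an edge of length $\ell$ with probability $p^\ell$. Probing from both endpoints achieves $\Theta(\ell p^\ell)$, because the two sequences of probes can meet anywhere. Having to pay for both endpoints is what makes DVP resemble the Densest $k$-Subgraph Problem. In a total order, however, a policy can wait until one endpoint has had a long streak of successes, which is rare, and only then pay for its partners. This leads to an assignment problem. Most of the work is to show that this assignment problem bounds every adaptive policy, with no loss that depends on $p$.

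\subsection{Related work}

Adaptive edge testing has been studied for deciding $s$-$t$-connectivity \cite{Fu,Guo} and for identifying the ancestors of a vertex \cite{LJR}. These problems minimize the expected cost and put no restriction on which edge is tested next.

In a $p$-uniform total order, the genuine edges form the random acyclic graph of Barak and Erd\H{o}s \cite{BE}; see \cite{FKMR} for a survey. Simon, Crippa and Collenberg \cite{SCC} determined the distribution of the number of descendants of a vertex, which gives the probability that two vertices are not joined by a path. We need a conditional form of this estimate, since a policy may inspect the edges between two vertices before it decides to invest in them.

For short edges, we combine the shifting technique of Hochbaum and Maass \cite{HM} with the linear program over local policies that is standard in budgeted learning \cite{GM}. Scaling down a relaxed solution by random sampling is also common in stochastic probing \cite{GN}. The idea of reducing from Densest $k$-Subgraph in Theorem~\ref{thm:two} comes from \cite{TH}.

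\section{Removable edges in a total order}\label{sec:structure}

Let $V=\{1,\dots,n\}$ and $E=\{(u,v):u<v\}$. Removing an available edge preserves transitivity. Hence, for every edge $(u,v)$ of the current graph,
\begin{equation}\label{eq:available}
(u,v)\text{ is available}\iff\text{for every $u<x<v$, one of $(u,x)$ and $(x,v)$ has been removed.}
\end{equation}
An edge $(a,c)$ is \emph{removable} if there is no $a$-$c$-path of genuine edges.

Our policies use two routines. Both reuse the known outcome of any edge that was probed earlier. A \emph{forward scan} from $a$ probes $(a,a+1),(a,a+2),\dots$ and stops at the first genuine edge. A \emph{backward scan} from $c$ does the same with $(c-1,c),(c-2,c),\dots$. By \eqref{eq:available}, scans are always valid.

To \emph{exhaust} a vertex set $Z$ is to probe available edges inside $Z$ until no unprobed one is left. Suppose that, whenever $u<x<v$ with $u,v\in Z$ and $x\notin Z$, one of $(u,x)$ and $(x,v)$ has been removed. Then exhausting $Z$ removes every removable edge inside $Z$, because at the end the transitive reduction of the graph induced by $Z$ contains only genuine edges.

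Consider an edge $e=(a,c)$ of \emph{length} $\ell=\ell(e)\coloneqq c-a$, and let $I_e\coloneqq\{a+1,\dots,c-1\}$. The edges inside $I_e$ are the \emph{inner edges} of $e$. The \emph{star} $S_e$ consists of $e$ and all edges $(a,v)$ and $(v,c)$ with $v\in I_e$. For $U\subseteq I_e$, the \emph{cut} $\delta_e(U)$ is the set of edges from $\{a\}\cup U$ to $(I_e\setminus U)\cup\{c\}$. It contains exactly $\ell$ edges of $S_e$. Its other edges are the \emph{inversions} of $U$, and we denote their number by $\inv(U)$. A set of edges is redundant if all its edges are, so $e$ is removable if and only if some cut $\delta_e(U)$ is redundant. The following is a variant of \cite[Proposition~10]{TH}.

\begin{lemma}\label{lem:cut}
A run of a policy that removes $e$ removes some cut $\delta_e(U)$. In particular, at most $T-\ell(e)$ of its probes fail or lie outside $S_e$.
\end{lemma}

\begin{proof}
Let $U$ be the set of $v\in I_e$ for which $(a,v)$ is present at the end. The final graph is transitive and does not contain $e$, so it contains no edge of $\delta_e(U)$.
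\end{proof}

Recording for each $u\in U$ the number of later vertices in $I_e\setminus U$ gives a partition of the integer $\inv(U)$. This partition and $|U|$ determine $U$. An integer $j$ has at most $\exp(3\sqrt j)$ partitions \cite[Chapter~14]{Apo}, so
\begin{equation}\label{eq:count}
\text{at most $\exp(3\sqrt j)$ sets $U$ of any given size have $\inv(U)=j$.}
\end{equation}
We write $\Pi(\kappa)\coloneqq\sum_{j=0}^{\kappa}\exp(3\sqrt j)$.

\paragraph{Long edges.}
For the rest of this section let $p<1$, and set $r\coloneqq\lfloor1/q\rfloor$. For $f,g\in I_e$, write $d\coloneqq g-f+1$, which may be zero or negative, and define
\begin{align*}
A&\coloneqq\{(a,v):a<v<f\}, & A'&\coloneqq\{(a,v):f\le v\le\max\{f,g\}\},\\
C&\coloneqq\{(u,c):g<u<c\}, & C'&\coloneqq\{(u,c):\min\{f,g\}\le u\le g\}.
\end{align*}
Let $Y_{e,f,g}$ be the event that $(a,f)$ and $(g,c)$ are genuine and that no genuine $a$-$c$-path other than $e$ has all its internal vertices in $[f,g]$. The interval $[f,g]$ is empty if $g<f$. This event depends only on $A'$, $C'$ and the edges inside $[f,g]$. Let $y_{f,g}$ be its conditional probability given the edges inside $[f,g]$. The random variable $y_{f,g}$ does not depend on the choice of $a$ and $c$, and its mean $h_d$ depends only on $d$. We have $y_{f,g}=q^2$ for $d\le0$ and $y_{f,g}=0$ for $d=1$.

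Let $X_{e,f,g}$ be the event that $Y_{e,f,g}$ holds and the $\ell-d$ edges of $A\cup C\cup\{e\}$ are redundant. Equivalently, $e$ is removable, $f$ is the first genuine out-neighbor of $a$, and $g$ is the last genuine in-neighbor of $c$. For a given $e$ these events are disjoint, and $\pr(X_{e,f,g})=p^{\ell-d}h_d$. We set
\[
\beta\coloneqq\sum_{d\in\mathbb{Z}}p^{-d}h_d=q+\sum_{d\ge2}p^{-d}h_d
\qquad\text{and}\qquad
B_e\coloneqq\sum_{f,g\in I_e}p^{-d}y_{f,g}.
\]
The variable $B_e$ measures how favorable the inner edges of $e$ are.

Let $\lambda=\lambda(e)\coloneqq\lceil\sqrt\ell\,\rceil$ and $\kappa\coloneqq\lceil(\ln\ell)^{3/2}\rceil$. Then
\begin{equation}\label{eq:kappa}
\Pi(\kappa)=\ell^{o(1)}\qquad\text{and}\qquad\sum_{j>\kappa}\exp(3\sqrt j)\,p^j=\ell^{-\omega(1)}.
\end{equation}
A pair $(f,g)$ is \emph{central} if $f,g\in[a+\lambda,c-\lambda]$. A cut $\delta_e(U)$ is \emph{lopsided} if $\inv(U)\le\kappa$ and $\min\{|U|,|I_e\setminus U|\}\le\lambda+\kappa$. By \eqref{eq:count} and \eqref{eq:kappa}, there are $o(\ell)$ lopsided cuts.

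We call $e$ \emph{regular} if every $v\in I_e$ with $v\ge a+\lambda$ is the head of at least $r$ genuine inner edges, and every $u\in I_e$ with $u\le c-\lambda$ is the tail of at least $r$ genuine inner edges. Finally, $\Bad_e$ is the event that $e$ is removable and that, in addition, $e$ is not regular or some redundant cut has more than $\kappa$ inversions.

\begin{lemma}\label{lem:long}
We have $q\le\beta<\infty$. For every $\varepsilon>0$ and all sufficiently large $\ell$:
\begin{enumerate}[label=(\roman*)]
\item $\pr(\Bad_e)\le\ell^{-3}p^\ell$;
\item if $e$ is removable, then $\Bad_e$ holds, or a lopsided cut is redundant, or $e$ is regular and $X_{e,f,g}$ holds for a central pair;
\item $\EE\big[(B_e-(1+\varepsilon)\beta(\ell-1))^+\big]\le\ell^{-3}$;
\item $\sum_{(f,g)\text{ central}}\pr(X_{e,f,g})\ge(1-\varepsilon)\beta\ell p^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:count} and \eqref{eq:kappa}, the probability that some cut with more than $\kappa$ inversions is redundant is at most $\ell^{-\omega(1)}p^\ell$. There are at most $\ell\,\Pi(\kappa)$ other cuts, and the star edges of each are redundant with probability $p^\ell$. Independently of the star, $e$ is irregular with probability at most $2\ell\exp(-\Omega(\lambda))$. A union bound gives the claim.

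(ii) Suppose that $e$ is removable and $\Bad_e$ does not hold, so $e$ is regular. Let $U$ be the set of vertices in $I_e$ that $a$ reaches along genuine edges. The cut $\delta_e(U)$ is redundant, so $\inv(U)\le\kappa$. If $a$ has no genuine out-neighbor up to $c-\lambda$, then $|U|\le\lambda$. If it has one before $a+\lambda$, this vertex forms an inversion with every later vertex of $I_e\setminus U$, and so $|I_e\setminus U|\le\lambda+\kappa$. Hence either $\delta_e(U)$ is lopsided, or the first genuine out-neighbor of $a$ lies in $[a+\lambda,c-\lambda]$. The argument for $c$ is symmetric.

(iii) Let $g>f$. If $Y_{e,f,g}$ holds, it has a \emph{witness}: a set $U\subseteq[f,g]$ with $f\in U$ and $g\notin U$ such that its inversions inside $[f,g]$ are redundant, and so are the $d$ edges $(u,c)$ and $(a,v)$ with $u\in U$ and $v\in[f,g]\setminus U$. Indeed, we can take the vertices that $a$ reaches along genuine edges within $\{a\}\cup[f,g]$. For fixed $f$, the pair $(g,U)$ is determined by the partition associated with $U$ in $[f,g]$, and $U$ has at least $d-1$ inversions there. A union bound over the witnesses gives $\beta\le q+\sum_{j\ge1}\exp(3\sqrt j)p^j<\infty$.

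We split $B_e$ into three parts. The pairs with $g\le f$ contribute at most $q(\ell-1)$. The outcomes of $Y_{e,f,g}$ with $g>f$ in which every witness has more than $\kappa$ inversions contribute $\ell^{-\omega(1)}$ in expectation, by \eqref{eq:kappa}. The rest is $\sum_{f\in I_e}b_f$, where
\[
b_f\coloneqq\sum_{g:\,f<g<c}p^{-d}\,\pr\big(Y_{e,f,g}\text{ holds with a witness of at most $\kappa$ inversions}\;\big|\;\text{inner edges}\big).
\]
We have $0\le b_f\le\Pi(\kappa)$ and $\EE[b_f]\le\beta-q$, and $b_f$ depends only on the edges inside $[f,f+\kappa]$. The variables $b_f$ in one residue class modulo $\kappa+1$ are therefore independent. We apply Hoeffding's inequality to each class with deviation $\varepsilon\beta(\ell-1)/(\kappa+1)$. It follows that $\sum_fb_f$ exceeds $(\beta-q+\varepsilon\beta)(\ell-1)$ with probability at most $\exp(-\ell^{1-o(1)})$. Since $\sum_fb_f\le\ell\,\Pi(\kappa)$ always holds, (iii) follows.

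(iv) For each fixed $d$ there are $(1-o(1))\ell$ central pairs, and the series defining $\beta$ converges.
\end{proof}

\section{Hardness results}

For an undirected graph $H$ with edge set $F$, let $\vc(H)$ be its vertex cover number, and let $\cov(S)$ be the number of edges with an endpoint in $S$. Adding one endpoint of each uncovered edge to $S$ gives a vertex cover, so
\begin{equation}\label{eq:cov}
\cov(S)-|S|\le|F|-\vc(H).
\end{equation}
We reduce from the following problems.

\begin{proposition}\label{prop:known}
Let the input be a graph $H$ on $N$ vertices and an integer $k\le N$.
\begin{enumerate}[label=(\roman*)]
\item \cite{AK,CC}: There is $\eta_0>0$ such that, for cubic $H$, it is NP-hard to distinguish $\vc(H)\le k$ from $\vc(H)\ge k+\eta_0N$.
\item \cite[Theorem~1]{Man}: Assuming the Almost-ETH, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes whether $H$ has a $k$-clique or every set of $k$ vertices spans at most $2^{-(\log N)^{1-\varepsilon}}\binom k2$ edges.
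\end{enumerate}
\end{proposition}

For $p<1$, the removal of a long edge is an exponentially rare event. The next lemma bounds its probability in terms of what the policy does in a typical run.

\begin{lemma}\label{lem:coupling}
Let $p<1$, let $e=(a,c)$ have length $\ell\ge N^2$, and let $\Sigma\subseteq\{(a,a+1),(c-1,c)\}$. For a policy $\pi$, let $\rho$ be the probability that $\pi$ makes a failed probe on an edge of $S_e\setminus\Sigma$ of length less than $N$. Then, uniformly in $\pi$ and $e$ as $N\to\infty$,
\[
\pr(\pi\text{ removes }e)\le\beta\ell p^\ell\big(p^{-|\Sigma|}\rho+o(1)\big).
\]
\end{lemma}

\begin{proof}
By averaging, we may assume that $\pi$ is deterministic. Let $\mathcal Z$ be the event that $\pi$ makes such a failed probe or probes an edge of $S_e$ of length at least $N$. This event does not depend on the outcomes of the edges of $S_e$ of length at least $N$. An edge of length $j$ can only be probed if no genuine two-edge path joins its endpoints, which has probability $(1-q^2)^{j-1}$. Thus $\pr(\mathcal Z)\le\rho+o(1)$.

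Fix a central pair $(f,g)$. Let $\Omega^*$ arise from $\Omega$ by making $(A\cup C\cup\{e\})\setminus\Sigma$ redundant. If $\mathcal Z$ does not hold for $\Omega$, then $\pi$ probes neither $e$ nor any changed edge, so it does not remove $e$ under $\Omega^*$ either. The edges of $A'\cup C'$ have length at least $\lambda\ge N$. Therefore
\[
\pr(\pi\text{ removes }e,\ X_{e,f,g})\le p^{\ell-d-|\Sigma|}\,\pr(Y_{e,f,g}\cap\mathcal Z)=p^{\ell-d-|\Sigma|}\,\EE[y_{f,g}\indic_{\mathcal Z}].
\]
The sum over all central pairs is at most $p^{\ell-|\Sigma|}\EE[B_e\indic_{\mathcal Z}]$, and $\EE[B_e\indic_{\mathcal Z}]\le\beta\ell(\rho+o(1))$ by Lemma~\ref{lem:long}(iii). By Lemma~\ref{lem:long}(i) and (ii), the other outcomes in which $e$ is removable have probability $o(\ell)p^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $(H,k)$ be as in Proposition~\ref{prop:known}(i), with $N$ large. All edges not mentioned below have weight $0$.

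\paragraph{The reduction for $p<1$.}
A \emph{copy} is an interval of $n_0=\Theta(N^4)$ vertices containing special vertices spaced $2N^2$ apart, with a margin of $N^2$ at both ends. From left to right, these are $N^2$ left dummies, one \emph{site} $a_v$ for each vertex $v$ of $H$, and $N^2$ right dummies. We specify the weights through the \emph{values} $w_e\ell(e)p^{\ell(e)}$.
\begin{itemize}
\item For each $\{u,v\}\in F$ with $a_u<a_v$, the edge $(a_u,a_v+1)$ has value $1$.
\item Each site $a_v$ owns $N$ right dummies $z$ and $N$ left dummies $z'$. The edges $(a_v,z)$ and $(z',a_v+1)$ have value $p/(qN)$.
\end{itemize}
We concatenate $s\coloneqq n_0^5$ copies and set $T\coloneqq\lceil sk(1+2p/q)\rceil+s=O(sN)$. The weights can be scaled to integers of polynomial bit length. The purpose of the construction is that the forward scan from $a_v$ and the backward scan from $a_v+1$ share their first probe, so it pays to perform both or neither. Below, all rewards are divided by the constant $\beta$.

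Suppose that $H$ has a vertex cover of size $k$. In each copy and for each $v$ in the cover, perform both scans up to length $N-1$. If some scan meets no genuine edge, exhaust the copy. A copy costs at most $n_0^2$, and in expectation at most $k(1+2p/q)+2kp^{N-1}n_0^2$. By Chebyshev's inequality, with probability $1-o(1)$ all copies other than a given one together cost at most $T-n_0^2$. This event is independent of the given copy. When it holds, we remove each weighted edge $e$ of that copy that belongs to a chosen site and satisfies $X_{e,f,g}$ for a central pair. By Lemma~\ref{lem:long}(iv), the expected reward is at least
\begin{equation}\label{eq:yes}
(1-o(1))\,s\,(|F|+2kp/q)=T+s(|F|-k)-o(sN).
\end{equation}

Now consider any policy, and call a probe \emph{short} if its length is less than $N$. Let $S$ be the random set of sites $a_v$, over all copies, such that some short probe has tail $a_v$ or head $a_v+1$. Let $\varphi$ count the probes of this form that have length at least $2$. By \eqref{eq:available} and induction, every probed edge spans a probed edge of length $1$. Each site in $S$ thus accounts for its own probe of length $1$, and so $|S|+\varphi\le T$.

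By Lemma~\ref{lem:coupling} with $\Sigma=\emptyset$, the edges of value $1$ earn at most $\EE[\cov(S)]+o(sN)$, where $\cov$ is summed over the copies. For an edge $e$ of a dummy owned by $a_v$, we take $\Sigma=\{(a_v,a_v+1)\}$. Then $\rho$ is at most $q$ times the expected number of short probes in $S_e\setminus\Sigma$. Up to the error term, $e$ therefore earns at most $1/N$ per such probe. A probe counted by $\varphi$ is charged by $N$ edges, and a short probe at a dummy by at most one. Altogether, these edges earn at most $\EE[\varphi]+T/N+o(sN)$. The total expected reward is hence at most
\begin{equation}\label{eq:no}
T+\EE[\cov(S)-|S|]+o(sN).
\end{equation}
By \eqref{eq:cov}, this is at most $T+s(|F|-\vc(H))+o(sN)$. The two cases of Proposition~\ref{prop:known}(i) are thus separated by $(\eta_0-o(1))sN$, while the optimum is $O(sN)$. This proves NP-hardness.

Finally, suppose that $\vc(H)\le k$ and that the policy is a $(1+\eta)$-approximation for a small enough $\eta$. Then \eqref{eq:yes} and \eqref{eq:no} give $\EE[\cov(S)-|S|]\ge s(|F|-k-\eta_0N/2)$. Since $\cov(S)-|S|\le s|F|$, one simulated run has $\cov(S)-|S|>s(|F|-k-\eta_0N)$ with constant probability. By \eqref{eq:cov}, this never happens if $\vc(H)\ge k+\eta_0N$. Hence $\mathrm{NP}=\mathrm{RP}$.

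\paragraph{The reduction for $p=1$.}
Take a proper coloring $\chi$ of $H$ with colors $1,\dots,4$. We create \emph{terminals}, each of which is a source or a sink and has a \emph{level}.
\begin{itemize}
\item Each vertex $v$ gives a source $a_v$ at level $\chi(v)$.
\item Each $\{u,v\}\in F$ with $\chi(u)<\chi(v)$ gives a sink $c_{uv}$ at level $\chi(v)+3$. The edges $(a_u,c_{uv})$ and $(a_v,c_{uv})$ have weight $1$.
\item In addition to these $\nu\coloneqq N+|F|$ \emph{main} terminals, there are $\nu$ \emph{spare} sources at level $1$.
\item Each main or spare source is joined to three private dummy sinks three levels above it, and each main sink to three private dummy sources three levels below it. The weights are $3,3,2$ for a main terminal and $3,3,3$ for a spare one.
\end{itemize}
An assignment $x$ of nonnegative integers to the terminals \emph{wins} an edge $(a,c)$ if $x_a+x_c$ is at least the difference of their levels. Its \emph{profit} is the weight won minus $3\sum_zx_z$.

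The following changes, in this order, do not decrease the profit: set all dummies to $0$, lower values above $3$ to $3$, and lower the values $1$ and $2$ to $0$. Each single change saves at least $3$ and loses weight at most $3$. Afterwards, a spare source and its dummy edges contribute $0$. A main terminal of value $3$ and its dummy edges contribute $-1$. Let $S\coloneqq\{v:x_{a_v}=3\}$. The level difference is $3$ for $(a_v,c_{uv})$ and lies in $\{4,5,6\}$ for $(a_u,c_{uv})$. So $c_{uv}$ and all its edges contribute $\indic_{\{v\in S\}}$ if its value is $0$, and $\indic_{\{u\in S\}}$ if its value is $3$. The best profit for a given $S$ is thus $\cov(S)-|S|$. By \eqref{eq:cov}, no assignment has profit above $|F|-\vc(H)$.

Let $Z=\Theta(N)$ be the number of terminals, $b\coloneqq Z^3$ and $n\coloneqq8b$. Place the terminals of level $i$ on distinct vertices in $[ib+1,ib+Z]$, and set $T\coloneqq\nu(3b+Z)+Z^2$.

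If $\vc(H)\le k$, take an assignment of the above form with profit at least $|F|-k$, and use the spare sources to give exactly $\nu$ terminals the value $3$. Scan forward from these sources and backward from these sinks, up to length $3b+Z$. By \eqref{eq:available}, every won edge is then removed or available, and $Z^2$ probes remain. Hence $\opt\ge9\nu+|F|-k$.

Conversely, consider any run. Let $\deg(z)$ count the removed edges with tail $z$ if $z$ is a source, and with head $z$ if $z$ is a sink. Put $\xi_z\coloneqq(\deg(z)+Z)/b$. Then $\sum_z\xi_z\le(T+2Z^2)/b=3\nu+o(1)$. For a removed weighted edge $(a,c)$, Lemma~\ref{lem:cut} shows that $\xi_a+\xi_c$ is at least the level difference. Draw $\vartheta\in(0,1)$ uniformly, and set $x_a\coloneqq\lfloor\xi_a+\vartheta\rfloor$ for sources and $x_c\coloneqq\lceil\xi_c-\vartheta\rceil$ for sinks. This assignment wins all removed weighted edges, and $\EE[x_z]=\xi_z$. Hence $\opt\le9\nu+|F|-\vc(H)+o(1)$.

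The gap is $(\eta_0-o(1))N$ and $\opt=O(N)$, which proves NP-hardness. For small $\eta$, the reward of one run of a $(1+\eta)$-approximation algorithm detects $\vc(H)\le k$ with constant probability and one-sided error, as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $(H,k)$ be as in Proposition~\ref{prop:known}(ii), and let $\theta\binom k2$ be the maximum number of edges spanned by $k$ vertices. We may assume that $k\ge2$ and that $H$ has an edge, so $\theta\ge2/k^2$. If $x,x'$ are nonnegative vectors with entries at most $\Gamma$ and sums at most $\Gamma k$, then
\begin{equation}\label{eq:bilinear}
\sum_{(u,v):\{u,v\}\in F}x_ux'_v\le4\Gamma^2\theta k^2.
\end{equation}
Indeed, the maximum is attained when $x/\Gamma$ and $x'/\Gamma$ are indicator vectors of sets of size at most $k$. By averaging, the union of two such sets spans at most $\theta\binom{2k}2$ edges.

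\paragraph{The reduction.}
For each vertex of $H$, create $s$ \emph{lower} and $s$ \emph{upper} chains of $D+1$ tasks each, with $s$ and $D$ chosen below. Every lower task precedes every upper task, and there are no other precedences between chains. This order is the intersection of two total orders: list the lower chains and then the upper chains, and for the second order reverse the sequence of chains within each part.

For each ordered pair $(u,v)$ of adjacent vertices, each lower chain of $u$ and each upper chain of $v$, give weight $1$ to the edge from the first task $a$ of the lower chain to the last task $c$ of the upper chain. All other weights are $0$. The tasks between $a$ and $c$ are totally ordered, so Lemma~\ref{lem:cut} applies. The edges from the lower to the upper chain are the \emph{cross edges} of this pair of chains. To scan a chain is to scan within it, forward from $a$ or backward from $c$. If neither of the two scans fails, $(a,c)$ becomes available.

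\paragraph{The case $p=1$.}
Let $s=1$, $D=k$ and $T=3k^2$. Scanning the chains of a $k$-clique shows $\opt\ge k(k-1)$ if one exists. Conversely, by Lemma~\ref{lem:cut}, removing a weighted edge requires removing at least $k/2$ cross edges of its pair, or at least $k/2$ edges inside each of its two chains. The budget allows this for at most $6k$ pairs and at most $6k$ chains. By \eqref{eq:bilinear}, $\opt\le6k+O(\theta k^2)=O(\sqrt\theta\,k^2)$.

\paragraph{The case $p<1$.}
Let $D\coloneqq\lceil\log_{1/p}k\rceil$ and $s\coloneqq\lceil p^{-D}\rceil=\Theta(k)$, so that $1\le sp^D\le2$. Let $T$ be a large constant multiple of $k^2$. Given a $k$-clique, scan its $2ks$ chains, and then probe the weighted edges between chains whose scans did not fail. Conditioned on the success of two given scans, this costs at most $2ks/q+2D+(2k+1)^2\le T/2$ in expectation. By Markov's inequality, $\opt\ge k(k-1)s^2p^{2D}\cdot p/2=\Omega(k^2)$.

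For the upper bound, give a lower chain with first task $a$ and remaining tasks $W$ the \emph{score}
\[
\zeta\coloneqq\sum_{U\subseteq W}p^{|U|}\,\indic_{\{\text{all edges from $\{a\}\cup U$ to $W\setminus U$ are redundant}\}},
\]
and define the scores of upper chains symmetrically. Each task of $U$ forces one cross edge into the cut. So, given the edges inside two chains, their weighted edge is removable with probability at most the product of their scores. Whether a policy probes some cross edge of a pair does not depend on the outcomes of these cross edges. Call a chain \emph{touched} if it contains an endpoint of a probe. Let $x_u$ and $x'_u$ be the total scores of the touched lower and upper chains of $u$, respectively. The expected reward is then at most the expectation of the left-hand side of \eqref{eq:bilinear}.

By \eqref{eq:count}, $\EE[\zeta]=O(Dp^D)$. Let $\bar\zeta$ be the part of $\zeta$ from sets $U$ with at most $\lceil\mu\ln N\rceil$ inversions, where $\mu$ is a constant. Then $\bar\zeta\le\Pi(\lceil\mu\ln N\rceil)/q=2^{O(\sqrt{\log N})}$. For any prescribed constant $j$ and large enough $\mu$, we have $\zeta=\bar\zeta$ for all chains except with probability $N^{-j}$, again by \eqref{eq:count}.

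The sum of $\bar\zeta$ over all lower chains of one vertex has mean $O(\log N)$. At most $T$ lower chains are touched. Their scores, in the order in which they are touched, form an initial segment of a sequence of $T$ independent copies, whose sum has mean $O(k\log N)$. The same holds for upper chains. By Chernoff bounds, \eqref{eq:bilinear} applies with $\Gamma=2^{O(\sqrt{\log N})}$ except with probability $O(N^{-j})$. Since $\zeta\le2^D=N^{O(1)}$, the exceptional outcomes contribute $o(1)$ if $j$ is large. Thus $\opt\le2^{O(\sqrt{\log N})}\theta k^2$.

\paragraph{The gap.}
In both cases $n=N^{O(1)}$, a $k$-clique gives $\opt=\Omega(k^2)$, and $\opt\le2^{O(\sqrt{\log N})}\sqrt\theta\,k^2$ always holds. Proposition~\ref{prop:known}(ii) with $\varepsilon<\min\{\delta,1/2\}$ gives the first statement. Rewards are polynomially bounded, so the expected reward of a policy can be estimated by simulation. Since the reduction in \cite{Man} is deterministic, the second statement follows.
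\end{proof}

\section{The approximation algorithm}

Let $p<1$. We fix a small $\varepsilon>0$ and then a large constant $L=L(p,\varepsilon)$. In this section, $o(\cdot)$ refers to $L\to\infty$ and is uniform over all instances. By Lemma~\ref{lem:cut}, no edge longer than $T$ can be removed. We cover the remaining edges by
\[
E_1\coloneqq\{e:\ell(e)\le L\},\qquad E_2\coloneqq\{e:T-L<\ell(e)\le T\},\qquad E_3\coloneqq\{e:L<\ell(e)\le T-L\}.
\]
Let $\opt_i$ be the optimum when only the edges of $E_i$ keep their weights. Then $\opt\le\opt_1+\opt_2+\opt_3$.

\begin{lemma}\label{lem:easy}
There are polynomial-time policies with expected rewards at least $(1-\varepsilon)^3\opt_1$ and $\opt_2$, respectively.
\end{lemma}

\begin{proof}
For $E_1$, divide $V$ into intervals of $b\coloneqq\lceil L/\varepsilon\rceil$ vertices, called blocks, where the first and last may be shorter. We try all $b$ offsets. For one of them, an optimal policy earns at least $(1-\varepsilon)\opt_1$ from edges inside blocks. If we fix the outcomes of all edges not inside a given block, then by \eqref{eq:available} the probes inside the block form a valid deterministic policy for that block. There are only constantly many such local policies. A linear program therefore finds a distribution over local policies for each block, with total expected cost at most $T$ and total expected reward at least $(1-\varepsilon)\opt_1$.

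Independently for each block, with probability $1-\varepsilon$, run a policy drawn from its distribution. Stop when the budget is spent. A block costs at most $b^2$. By Chebyshev's inequality, the blocks other than a given one cost more than $T-b^2$ with probability at most $b^2T/(\varepsilon T-b^2)^2\le\varepsilon$, provided that $T$ exceeds a suitable constant. This gives the claimed reward. If $T$ is below that constant, the Bellman recursion takes polynomial time.

For $E_2$, call a reachable state \emph{live} if, for some $e=(a,c)\in E_2$, at most $L$ probes have failed or lie outside $S_e$. By Lemma~\ref{lem:cut}, nothing more can be earned from any other state. We claim that there are $n^{O(L)}$ live states. Choose $e$ and the at most $L$ exceptional probes with their outcomes. All other probes are successes in $S_e$. Let $(a,v)$ be the longest removed edge with $v<c$, if there is one. If $(a,x)$ with $x<v$ is still present, then $(x,v)$ has been removed, and this edge lies outside $S_e$. So the removed edges from $a$ to $I_e$ form an initial segment with at most $L$ omissions. The same holds at $c$, which proves the claim. The Bellman recursion restricted to live states is thus exact and takes polynomial time.
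\end{proof}

\paragraph{An assignment problem.}
For $e\in E_3$, define the \emph{deadline} $\Delta(e)\coloneqq T-\ell(e)+2r$ and the discounted weight $\tw_e\coloneqq w_ep^{\ell(e)}$. Recall that $r=\lfloor1/q\rfloor$, which is roughly the expected cost of a scan. A set $Q\subseteq E_3$ is \emph{schedulable} if it can be listed as $e_1,e_2,\dots$ with $jr\le\Delta(e_j)$ for all $j$. For vertices $a<x$ and a time $t$, let
\begin{align*}
\Lambda(a,x,t)&\coloneqq\max\big\{\tw(Q):Q\subseteq\{e=(a,c)\in E_3:c>x,\ \Delta(e)\ge t\}\text{ is schedulable}\big\},\\
\Phi(a,t)&\coloneqq\sum_{x>a}\Lambda(a,x,t).
\end{align*}
Both are nonincreasing in $t$ and vanish for $t=\infty$. One can think of $Q$ as the edges to attempt if a scan from $a$, started at time $t$, ends at $x$. Finally, let
\[
M^+\coloneqq\max\Big\{\sum_i\Phi(a_i,ir):a_1,a_2,\dots\text{ are distinct vertices}\Big\},
\]
and let $M^-$ be the same quantity for the reversed order. Each of these maxima is a weighted bipartite matching problem and can be computed in polynomial time.

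For a run of a policy, let $t^+(a)$ be the time of its $r$-th probe with tail $a$, and let $t^-(c)$ be the time of its $r$-th probe with head $c$. These times are $\infty$ if there is no such probe.

\begin{lemma}\label{lem:facts}
The following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item In every run, $\sum_a\Phi(a,t^+(a))\le M^+$.
\item For all $a$ and $t$, we have $\sum_{e=(a,c)\in E_3:\,\Delta(e)\ge t}(\ell(e)-1)\tw_e\le2r\,\Phi(a,t)$.
\item If $e_1,e_2,\ldots\in E_3$ are distinct and $\Delta(e_j)\ge j$ for all $j$, then $\sum_j\tw_{e_j}\le2rM^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $i$-th smallest of the times $t^+(a)$ is at least $ir$, which gives (a).

A list as in (c) splits into $2r$ schedulable sets according to $j\bmod2r$, because $r\lceil j/(2r)\rceil\le j/2+r\le\Delta(e_j)$. The edges with tail $a$ have distinct deadlines, so any set of them can be listed in this way. Apply this to the set of eligible edges in the definition of $\Lambda(a,x,t)$ and sum over $x$. Each edge is counted $\ell(e)-1$ times, which gives (b).

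For a schedulable set $Q$, list its tails $a_1,a_2,\dots$ in order of first appearance. The edges of $Q$ with tail $a_i$ form a schedulable set with deadlines at least $ir$. Thus $\tw(Q)\le\sum_i\Lambda(a_i,a_i+1,ir)\le M^+$, which gives (c).
\end{proof}

We now show that the assignment problem bounds every adaptive policy.

\begin{lemma}\label{lem:upper}
We have $\opt_3\le(1+\varepsilon+o(1))\,\beta\,p^{2-2r}(M^++M^-)$.
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal deterministic policy for $E_3$, and let $L\ge2r$. Suppose that $\pi$ removes $e=(a,c)\in E_3$. It then makes at least $\ell>2r$ probes in $S_e$, so $t_e\coloneqq\min\{t^+(a),t^-(c)\}$ is finite. Before time $t_e$, there are at most $2r-2$ probes in $S_e$ and, by Lemma~\ref{lem:cut}, at most $T-\ell$ others. Hence
\begin{equation}\label{eq:deadline}
\pi\text{ removes }e\quad\Longrightarrow\quad t_e\le\Delta(e).
\end{equation}
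We bound the reward separately in the three cases of Lemma~\ref{lem:long}(ii).

\paragraph{Bad outcomes.}
Let $\mathcal T_e$ be the event that one of the first $\Delta(e)$ probes has an endpoint in $[a,c]$. It is independent of the edges inside $[a,c]$, and it is implied by $t_e\le\Delta(e)$. In a fixed run, assign each $e$ for which $\mathcal T_e$ holds to the first such probe. A probe receives at most $2(\ell+1)$ edges of length $\ell$. Taking an edge of largest $\tw_e$ from each probe that receives one gives a list as in Lemma~\ref{lem:facts}(c). Therefore
\begin{equation}\label{eq:error}
\sum_{e\in E_3}\ell(e)^{-3}\,\tw_e\,\pr(\mathcal T_e)\le2rM^+\sum_{\ell>L}2(\ell+1)\ell^{-3}=o(M^+).
\end{equation}
By \eqref{eq:deadline} and Lemma~\ref{lem:long}(i), the left-hand side bounds the expected reward from edges $e$ for which $\Bad_e$ holds.

\paragraph{Lopsided cuts.}
Condition on $t_e\le\Delta(e)$ and on the probes and outcomes before time $t_e$. At most $2r-2$ edges of $S_e$ have been revealed, so each of the $o(\ell)$ lopsided cuts is redundant with probability at most $p^{\ell-2r+2}$. The expected reward in this case is at most
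\[
\sum_{e=(a,c)\in E_3}o(\ell(e))\,\tw_e\,\big(\pr(t^+(a)\le\Delta(e))+\pr(t^-(c)\le\Delta(e))\big),
\]
which is $o(M^++M^-)$ by Lemma~\ref{lem:facts}(a) and (b) and their mirror images.

\paragraph{Central pairs.}
Suppose that $\pi$ removes $e$, that $e$ is regular, and that $X_{e,f,g}$ holds for a central pair. By regularity and \eqref{eq:available}, an edge $(a,v)$ with $a+\lambda\le v<c$ can only be probed after $r$ edges with tail $a$ have been removed. So $(a,g)$ and the edges of $A'$ can only be probed strictly after time $t^+(a)$. Likewise, $(f,c)$ and the edges of $C'$ can only be probed strictly after time $t^-(c)$. Since $(g,c)$ and $(a,f)$ are genuine, both $(a,g)$ and $(f,c)$ are removed before $e$. Thus $e$ is probed strictly after both times. In particular, $t^+(a)\ne t^-(c)$.

Let $\mathcal E_{e,f,g}$ be the event that the above holds with $t^+(a)<t^-(c)$. We bound the reward from these events in terms of $M^+$. The opposite case is symmetric and gives $M^-$.

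Define the \emph{modified run} for $(a,f)$ by running $\pi$ on $\Omega$, except that from time $t^+(a)$ on, every probe in $A$ is reported as a success. This run does not depend on the choice of $c$, and it agrees with the true run before time $t^+(a)$.

Let $\sigma$ range over the transcripts of the first $t^-(c)-1$ probes that occur in $\mathcal E_{e,f,g}$. Each of them determines that the next probe is the $r$-th with head $c$, so none is a prefix of another. Such a transcript contains neither $e$ nor an edge of $C'$, and all its probes in $A\cup C$ succeed. Let $s(\sigma)\le2r-2$ count its probes in $C$ together with its probes in $A$ before time $t^+(a)$. Let $\sigma^\circ$ be the event that its probes outside $A\cup C$ have the recorded outcomes. Then
\begin{align*}
\pr(\text{the true run starts with }\sigma,\ X_{e,f,g})&=p^{\ell-d}\,\pr(\sigma^\circ\cap Y_{e,f,g}),\\
\pr(\text{the modified run starts with }\sigma,\ Y_{e,f,g})&=p^{s(\sigma)}\,\pr(\sigma^\circ\cap Y_{e,f,g}).
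\end{align*}
Let $\mathcal E'_{e,f,g}$ be the event that the modified run starts with one of these transcripts. It does not depend on the outcomes in $C'$. Let $y'_{a,f,g}$ be the probability of $Y_{e,f,g}$ given all edges outside $C'$. This is a function of $A'$ and the edges inside $[f,g]$, and it is the same for all $c$. Summing over $\sigma$ gives
\begin{equation}\label{eq:change}
w_e\,\pr(\mathcal E_{e,f,g})\le p^{2-2r}\,p^{-d}\,\EE\big[y'_{a,f,g}\,\tw_e\,\indic_{\mathcal E'_{e,f,g}}\big].
\end{equation}

\paragraph{Summing over $c$.}
Fix $a,f,g$ and an outcome $\Omega$. Let $e_1=(a,c_1),e_2=(a,c_2),\dots$ be the edges $e\in E_3$ for which $(f,g)$ is central and $\mathcal E'_{e,f,g}$ holds, sorted by the times $t^-(c_j)$ in the modified run. The probes of this run before time $t^-(c_j)$ are also the beginning of a run in $\mathcal E_{e_j,f,g}$. Hence $t^+(a)\le\Delta(e_j)$ by \eqref{eq:deadline}, and no edge of $A'$ is probed before time $t^+(a)$.

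For $i<j$, none of the first $r$ probes with head $c_i$ is $e_i$, so they all lie outside $S_{e_j}$. Lemma~\ref{lem:cut} now gives $(j-1)r\le T-\ell(e_j)$, and so $\{e_1,e_2,\dots\}$ is schedulable. Consequently,
\[
\sum_j\tw_{e_j}\le\indic_{\{\text{no edge of $A'$ is probed before }t^+(a)\}}\cdot\Lambda\big(a,\max\{f,g\},t^+(a)\big).
\]
The right-hand side does not depend on the outcomes in $A'$, and averaging $y'_{a,f,g}$ over these outcomes gives $y_{f,g}$. We may then drop the indicator. With \eqref{eq:change}, we obtain
\begin{equation}\label{eq:central}
\sum_{e,f,g}w_e\,\pr(\mathcal E_{e,f,g})\le p^{2-2r}\sum_a\EE\Big[\sum_{f,g>a}p^{-d}\,y_{f,g}\,\Lambda\big(a,\max\{f,g\},t^+(a)\big)\Big].
\end{equation}

\paragraph{Summing over $f$ and $g$.}
Fix $a$ and $t=t^+(a)$. For $e=(a,c)$ with $c\ge a+2$, put $\alpha_e\coloneqq\Lambda(a,c-1,t)-\Lambda(a,c,t)$. If $e\in E_3$ and $t\le\Delta(e)$, then $0\le\alpha_e\le\tw_e$ and $\mathcal T_e$ holds. Otherwise $\alpha_e=0$. We have $\Lambda(a,x,t)=\sum_{c>x}\alpha_{(a,c)}$ and therefore $\Phi(a,t)=\sum_e\alpha_e(\ell(e)-1)$. The sum inside the expectation in \eqref{eq:central} equals
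\[
\sum_e\alpha_eB_e\le(1+\varepsilon)\beta\,\Phi(a,t)+\sum_{e=(a,c)\in E_3}\tw_e\,\indic_{\mathcal T_e}\big(B_e-(1+\varepsilon)\beta(\ell(e)-1)\big)^+.
\]
Summed over $a$, the first term is at most $(1+\varepsilon)\beta M^+$ by Lemma~\ref{lem:facts}(a). Since $\mathcal T_e$ is independent of $B_e$, the second term sums to $o(M^+)$ in expectation, by Lemma~\ref{lem:long}(iii) and \eqref{eq:error}.
\end{proof}

\paragraph{A policy for $E_3$.}
Choose a constant $D\ge2$, independent of $L$, such that $\beta_D\coloneqq q+\sum_{d=2}^Dp^{-d}h_d\ge(1-\varepsilon)\beta$. We assume $L>D^2$. Let $a_1,a_2,\dots$ attain $M^+$, and let $Q(i,f)$ be a list that attains $\Lambda(a_i,f,ir)$. From $Q(i,f)$, delete every edge $e=(a_i,c)$ with $f\notin[a_i+\lambda(e),c-\lambda(e)]$. An edge is deleted for at most $2\lambda(e)$ values of $f$, so by Lemma~\ref{lem:facts}(b) we still have
\begin{equation}\label{eq:lists}
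\sum_{i,f}\tw(Q(i,f))\ge(1-o(1))M^+.
\end{equation}
Mark each vertex and each edge independently with probability $\gamma\coloneqq(1-\varepsilon)rq/2$. While the budget lasts, process the marked vertices $a_i$ in order, as follows.
\begin{enumerate}
\item Scan forward from $a_i$. If no genuine edge is found, go to the next marked vertex. Otherwise let $(a_i,f)$ be that edge.
\item For each marked edge $(a_i,c)$ of $Q(i,f)$ in order, scan backward from $c$, at most down to $(f+D,c)$. If no genuine edge is found, exhaust $\{a_i,f,f+1,\dots,f+D-1,c\}$.
\end{enumerate}

\begin{lemma}\label{lem:policy}
This policy has expected reward at least $(1-o(1))(1-\varepsilon)^3\beta\,(rq/2)^2M^+$.
\end{lemma}

\begin{proof}
Fix $i$, $f$ and $e=(a,c)\in Q(i,f)$, where $a=a_i$. Let $X$ be the event that $e$ is removable, $f$ is the first genuine out-neighbor of $a$, and all edges $(u,c)$ with $u\ge f+D$ are redundant. The part of $X$ in which all edges $(u,c)$ with $u\ge f$ are redundant has probability $qp^\ell$. The rest is the union of the events $X_{e,f,g}$ with $2\le d\le D$. Thus $\pr(X)=\beta_Dp^\ell$. The event $X$ depends only on the set $J$ consisting of $e$, the edges $(a,v)$ with $v<f+D$, the edges $(u,c)$ with $u\ge f$, and the edges inside $[f,f+D-1]$.

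Condition on $a$ and $e$ being marked and on any outcome of $J$ in $X$. With an unlimited budget, $e$ would be removed by the end of its turn in step~2, since the exhausted set satisfies the condition in Section~\ref{sec:structure}. We show that the budget suffices with probability $1-o(1)$.

Charge $1$ for each step of a scan, even if its outcome is already known, and $(D+2)^2$ for each exhaustion. The forward scan from $a$ and the turn of $e$ are charged at most $\ell+(D+2)^2$. Let $K\coloneqq T-\ell\ge L$. Since $\Delta(e)=K+2r$, fewer than $K/r+2$ vertices precede $a_i$, and fewer than $K/r+2$ edges precede $e$ in $Q(i,f)$. The earlier charges are of three kinds.
\begin{itemize}
\item \emph{Earlier edges $(a,c')$ of $Q(i,f)$.} We have $c'\ne c$ and $c'\ge f+\sqrt L>f+D$, so no edge of $J$ has head $c'$. The lengths of the backward scans are bounded by independent geometric variables of mean $1/q$. Each is followed by an exhaustion with probability at most $p^{\sqrt L-D}=o(1)$.
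\item \emph{Forward scans from earlier vertices $a'$.} Their steps outside $J$ are again bounded by independent geometric variables of mean $1/q$. Each vertex in $[f,f+D-1]$ is the tail of at most $D$ edges of $J$. A scan from any other $a'$ can meet $J$ only in $(a',c)$, which it reaches with probability $p^{c-a'-1}$. So the expected total number of steps in $J$ is at most $D^2+1/q$.
\item \emph{Step 2 for earlier vertices $a'$.} Let $x$ be the length of the forward scan from $a'$. All edges in the resulting list have length at most $x^2$, and the list is empty unless $x>\sqrt L$. The charge is therefore at most $x^2(x^2+(D+2)^2)\indic_{\{x>\sqrt L\}}$. As $x$ is at most $D$ plus a geometric variable, this has expectation $o(1)$.
\end{itemize}
The geometric variables of the marked vertices and edges have total mean at most $2\gamma(K/r+2)/q=(1-\varepsilon)K+O(1)$, and each of the two sums has variance $O(K)$. All other earlier charges have total mean $o(K)$. By the inequalities of Chebyshev and Markov, the earlier charges are at most $K-(D+2)^2$ with probability $1-o(1)$.

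Hence, with probability at least $(1-o(1))\gamma^2\beta_Dp^\ell$, the event $X$ holds and $e$ is removed. For a given $e$, the events $X$ for different $f$ are disjoint. Summing and using \eqref{eq:lists} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $x\mapsto rx(1-x)^{r-1}$ is increasing on $[0,1/r]$, and $1/(r+1)<q\le1/r$. Hence
\[
rq\,p^{r-1}\ge\Big(\frac r{r+1}\Big)^r\ge\exp(-1).
\]
Let $W^+$ and $W^-$ be the expected rewards of the policy for $E_3$ and of its mirror image. The constant $\beta$ cancels between Lemmas~\ref{lem:upper} and~\ref{lem:policy}, and for large $L$ we get
\[
\opt_3\le\frac{1+2\varepsilon}{(1-\varepsilon)^4}\cdot\frac{4}{(rq\,p^{r-1})^2}\,(W^++W^-)\le\frac{1+2\varepsilon}{(1-\varepsilon)^4}\cdot4\exp(2)\,(W^++W^-).
\]
The algorithm picks one of the two policies of Lemma~\ref{lem:easy} or one of these two policies, with probabilities proportional to $1$, $1$, $29.6$ and $29.6$. Since $4\exp(2)<29.6$, its expected reward is at least
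\[
\frac{(1-\varepsilon)^4}{1+2\varepsilon}\cdot\frac{\opt_1+\opt_2+\opt_3}{61.2}.
\]
For $\varepsilon=1/1000$, this is at least $\opt/62$.
\end{proof}

\section{The algorithm for deterministic instances}

When every probe succeeds, scans in a single direction suffice.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Choose lengths $0\le x_a\le n-a$ with $\sum_ax_a\le T$ such that the forward scans of these lengths remove the maximum weight. This is a multiple-choice knapsack problem with capacity $T\le m$, which dynamic programming solves in polynomial time. Do the same for backward scans, and use the better solution.

Let $R$ be the set removed by an optimal policy, with out-degrees $\deg^+$ and in-degrees $\deg^-$. By Lemma~\ref{lem:cut}, each $e=(a,c)\in R$ satisfies $\ell(e)\le T$ and $\ell(e)\le\deg^+(a)+\deg^-(c)$. By symmetry, we may assume that the edges of $R$ with $\ell(e)\le2\deg^+(a)$ have weight at least $\opt/2$. These edges are all removed by forward scans of lengths $\min\{2\deg^+(a),T,n-a\}$, which sum to at most $2T$.

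List these scans in any order. Split them into the longest prefix of total length at most $T$, the next scan, and the rest. Each of the three groups has total length at most $T$, and one of them earns at least $\opt/6$.
\end{proof}

\end{document}
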